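# Freezing of Tokens in Self-Attention under Rotary Positional Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the convergence scenario of continuous-time self-attention, all tokens tend to zero. We ask how long this takes when rotary positional encoding is switched on in a head with tied query and key matrices. Without positional encoding, tokens move a fixed distance within a time independent of the context length $L$. With rotary encoding, a random isotropic prompt stays frozen beyond every polynomial depth. Its displacement up to time $T$ is $L^{-1/2}T^{\Theta(1/\log\log T)}$ throughout the range $L\le T\le L^{c\log\log L}$. We also construct prompts that stay frozen until time $L^{cL}$. For the standard frequencies, the system nevertheless has no nonzero equilibrium, and all sufficiently small prompts converge to zero. The optimal rate of this convergence is $t^{-\Theta(1/L)}$, compared with $t^{-1/2}$ without positional encoding.

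## 1 Introduction

Transformers [1] update a sequence of tokens through self-attention, and many of them represent word order by rotary positional encoding [2]. When depth is treated as time, the tokens form an interacting particle system. Geshkovski et al. [3] showed that this system drives all tokens to zero when the query-key matrix is $I$ and the value matrix is $-I$. Pham et al. [4] extended this to a class of parameters that they call the *convergence scenario*, and found experimentally that it harms performance.

Pham et al. also showed that absolute positional encoding only translates the dynamics. For rotary encoding they gave simulations, in one of which a rotary term with its own query and key matrices turns convergence into divergence. That experiment changes both the weights and the encoding. It leaves open what the rotation does by itself, and how its effect depends on the context length. Later work on rotary dynamics [5, 6] concerns attractive interactions on the sphere. Appendix A discusses these and other related works.

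### 1.1 Our Contribution

We take a tied head in the convergence scenario, keep its weights, and rotate its queries and keys. We find that the tokens *freeze*: each stays close to its own initial value for a very long time.

1. We show that *convergence to zero survives locally*, exactly when the frequencies satisfy a nonresonance condition. The standard frequencies satisfy it.
2. We prove that *random prompts stay frozen until time $L^{c\log\log L}$*, with upper and lower bounds of the same form on their displacement.
3. We construct prompts that stay frozen until time $L^{cL}$, and deduce that *the optimal convergence exponent has order $1/L$*.

**Organization.** Section 2 sets up the dynamics and Section 3 states the results. The proofs are in Appendices B and C.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $B_{\rm sym}=\frac12(B+B^\top)$, and $\operatorname{av}_l=\frac1L\sum_{l=1}^L$. A prompt is a sequence $X=(x_1,\dots,x_L)$ in $\mathbb R^D$, and $\|X\|=\max_l\|x_l\|$. The displacement of a solution is
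$$\Delta(T)=\sup_{0\le t\le T}\|X(t)-X(0)\|.$$
Positive constants $c,C$ may change from line to line.

## 2 Background: Continuous-time Limit of Rotary Attention

### 2.1 Self-Attention Dynamics

Following [4], consider
$$\frac{dx_l}{dt}=V^\top\sum_{i=1}^L\frac{e^{x_l^\top W_{li}x_i}}{\sum_{j}e^{x_l^\top W_{lj}x_j}}\,x_i,\qquad l=1,\dots,L.$$
Without positional encoding, $W_{li}=W$. The convergence theorem of [4] says that $X(t)\to0$ if $W$ and $A=W(V^\top)^{-1}$ are symmetric with $W\succ0$ and $A\prec0$. Such a $W$ equals $QQ^\top$ with $Q$ invertible, so it is realized by a head with tied query and key matrices.

Let $D$ be even, and let $R$ be the block-diagonal matrix of planar rotations by angles $\theta_1,\dots,\theta_{D/2}$. The encoding of [2] replaces $W$ by
$$W_{li}=QR^{i-l}Q^\top .$$
We use $Q^\top x_l$ as the new token and put $S=-Q^\top V^\top (Q^\top)^{-1}$. The system becomes
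$$\frac{dx_l}{dt}=-S\sum_{i=1}^L\frac{e^{\langle R^lx_l,R^ix_i\rangle}}{\sum_je^{\langle R^lx_l,R^jx_j\rangle}}\,x_i. \tag{1}$$
Its right side is smooth and grows at most linearly, so solutions are global. Since $A=-QS^{-1}Q^\top$, the condition $A_{\rm sym}\prec0$ is equivalent to $S_{\rm sym}\succ0$. **We assume $S_{\rm sym}\succ0$ throughout.**

The energy used in [3, 4] shows that freezing is impossible without rotation. We record this for comparison.

**Proposition 2.1.** *Let $R=I$, $\|X(0)\|\le r$ and $\operatorname{av}_l\|x_l(0)\|^2\ge4\delta^2>0$. Then $\Delta(T_0)>\delta$ for some $T_0$ depending only on $D,S,r,\delta$.*

### 2.2 Rotary Frequencies

We use two conditions on the frequencies.

- **(F1)** The angles $\theta_a$ are distinct and lie in $(0,\pi)$.
- **(F2)** The matrix $\sum_{l\in I}R^l$ is invertible for every nonempty $I\subseteq\{1,\dots,L\}$.

The standard frequencies $\theta_a=10000^{-2(a-1)/D}$ satisfy (F1). They are nonzero algebraic numbers, so each $e^{\mathrm i\theta_a}$ is transcendental by the Hermite–Lindemann theorem. Hence they satisfy (F2) for every $L$.

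**Remark 2.2 (Scope).** As in [3, 4], the weights are constant in time, and there is no mask, layer normalization or feed-forward network. In the notation of [4], we keep only the rotary term of $W_{li}$ and take $\overline Q=\overline K$. Limits $L\to\infty$ are taken with $D$, $R$ and $S$ fixed.

## 3 Dynamical Properties of Tokens under Rotary Encoding

Put $z_l=R^lx_l$. Expanding the exponential shows that the numerator in (1) is a power series in $z_l$ with coefficients $M_\alpha/\alpha!$, where
$$M_\alpha=\operatorname{av}_i\,z_i^\alpha x_i,\qquad \alpha\in\mathbb N^D. \tag{2}$$
Without rotation, the moments of degree one form the second-moment matrix of the tokens, which is small only when the tokens are. With rotation, many of the moments (2) can vanish while the tokens remain large. The three theorems below measure this effect.

### 3.1 Local Convergence

**Theorem 3.1 (Local Convergence).** *Let $L\ge2$. If (F2) holds, then zero is the only equilibrium of (1), and there are $r_0,C>0$, depending on $L,D,R,S$, such that*
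$$\|X(0)\|\le r_0\quad\Longrightarrow\quad\|X(t)\|\le Ct^{-1/(2L-2)}\quad\text{for all }t>0 .$$
*If $(L-1)\max_a|\theta_a|<\pi$, the bound improves to $Ct^{-1/2}$. If (F2) fails, there are nonzero equilibria arbitrarily close to zero.*

Thus the rate $t^{-1/2}$ of the unrotated system persists as long as the fastest plane makes less than half a turn across the context. The proof is in Appendix B.2.

### 3.2 Freezing of Random Prompts

**Theorem 3.2 (Random Prompts).** *Assume (F1). Let the initial tokens of (1) be independent, with a common law $\mu$ that is rotation invariant, compactly supported and absolutely continuous. There are $c,C>0$, depending on $D,R,S,\mu$, such that, with probability tending to one as $L\to\infty$,*
$$L^{-1/2}\,T^{c/\log\log T}\;\le\;\Delta(T)\;\le\;L^{-1/2}\,T^{C/\log\log T}$$
*for all $T$ with $L\le T\le L^{c\log\log L}$.*

For example, $\mu$ may be uniform on a ball of any radius. At every polynomial depth $T=L^k$, no token has moved farther than $L^{-1/2+o(1)}$. For small fixed $\epsilon>0$, the first time at which some token has moved $L^{-1/2+\epsilon}$ is $L^{\Theta(\epsilon\log\log L)}$. By Proposition 2.1, the same prompt without rotation moves a fixed distance in bounded time.

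Intuitively, the moments (2) start at size $L^{-1/2}$, and the flow cancels them one degree at a time. Degree $n$ enters the softmax with a factor $1/n!$, so it acts only after a time of roughly $n!$. Cancelling all degrees up to $n$ costs a displacement of $e^{\Theta(n)}L^{-1/2}$. The proof is in Appendix C.2.

### 3.3 Slow Prompts and the Optimal Rate

A designed prompt can cancel a number of degrees proportional to $L$.

**Theorem 3.3 (Slow Prompts).** *Assume $\theta_1\in(0,\pi)$ and fix $r_1>0$. There is $c>0$, depending only on $\theta_1$, such that for all large $L$ there is a prompt $Y$ with*
$$\big\|y_l-\sin^{51}(2\pi l/L)\,R^{-l}e_1\big\|\le L^{-23},\qquad l=1,\dots,L,$$
*and the following property. For every $0<r\le r_1$, the solution of (1) starting at $rY$ satisfies*
$$\Delta(T)\le r/T,\qquad\text{where }T=(L/r^2)^{cL}.$$

The number 51 is just a convenient large odd integer. The other frequencies are unrestricted, so the theorem also covers heads that rotate only some coordinates. The proof is in Appendix C.3.

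Let $\alpha(L)$ be the supremum of all $\alpha$ for which a bound $\|X(t)\|\le Ct^{-\alpha}$, $t\ge1$, holds uniformly for $X(0)$ in some neighborhood of zero.

**Corollary 3.4 (Optimal Rate).** *For the standard frequencies and all large $L$,*
$$\frac1{2L-2}\le\alpha(L)\le\frac CL .$$

*Proof.* The lower bound is Theorem 3.1. For the upper bound, apply a uniform estimate with exponent $\alpha$ to the prompt $rY$ at time $T=(L/r^2)^{cL}$. This gives $r/4\le C(r^2/L)^{\alpha cL}$ for all small $r$. Hence $2\alpha cL\le1$. ∎

## 4 Conclusion

In a tied head, standard rotary encoding preserves local convergence to zero but changes its time scale. The convergence exponent falls to order $1/L$, and random isotropic prompts pass through any polynomial depth almost unchanged. In this regime, therefore, the absence of collapse at finite depth does not indicate divergence.

Our convergence theorem is local, with a radius that depends on $L$. We do not prove that the frozen prompts of fixed amplitude eventually reach zero. Global convergence and non-isotropic random prompts remain open.

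## A Related Works

**Rotary encoding in token dynamics.** Besides [4], the closest work is by Ye [5], who studies the same rotary scores on the sphere with value matrix $I$. Ye shows that the natural energy is not monotone and that rotation slows the exponential approach to consensus. Ye also shows that on the circle the twisted states $x_l=R^{-l}u$ have speed $O(1/L)$, and are equilibria at resonant frequencies. In a gradient-flow variant, Imaizumi et al. [6] show that twisted states maximize the energy. The equilibria in Theorem 3.1 are twisted states supported on a subset of positions, and the prompts in Theorem 3.3 are twisted states with modulated amplitude.

**Metastability.** Without positional encoding, separated clusters on the sphere persist for a time exponential in the inverse temperature [7]. Uniformly random tokens leave the uniform state after a time of order $\log L$ [8]. For other deterministic particle systems, closeness to a stable stationary state has been proved up to algebraic times in the number of particles [9, 10]. Theorem 3.2 reaches superpolynomial times at fixed temperature and controls every individual token.

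**Tools.** Lemma B.1 is an elementary form of Kergin interpolation [11]. Lemma C.1 uses the Hankel-operator bound on impulse responses from control theory [12, 13]. Lemma C.4 follows the Brouwer-degree approach to spherical designs in [14].

## B Convergence Scenario

### B.1 Proof of Proposition 2.1

Suppose $\Delta(T)\le\delta$. On $[0,T]$ we then have $\|X\|\le2r$ and $\operatorname{av}_l\|x_l\|^2\ge\delta^2$. Write $\dot x_l=-SF_l$, $Z_l=\operatorname{av}_ie^{\langle x_l,x_i\rangle}$ and $h=\operatorname{av}_lZ_l$. Then
$$\dot h=-2\operatorname{av}_lZ_l\langle SF_l,F_l\rangle\le-c\operatorname{av}_l\|F_l\|^2 .$$
Each average $\operatorname{av}_{l,i}\langle x_l,x_i\rangle^k=\|\operatorname{av}_lx_l^{\otimes k}\|^2$ is nonnegative, so
$$\operatorname{av}_lZ_l\langle x_l,F_l\rangle=\sum_{k\ge1}\frac{\operatorname{av}_{l,i}\langle x_l,x_i\rangle^k}{(k-1)!}\ge\operatorname{av}_{l,i}\langle x_l,x_i\rangle^2\ge\frac{\delta^4}D.$$
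By Cauchy–Schwarz, $\dot h\le-c$ with $c$ independent of $L$. Since $0\le h\le e^{4r^2}$, this bounds $T$. ∎

### B.2 Proof of Theorem 3.1

In this subsection, constants may depend on $L$. Let $B_r$ be the closed ball of radius $r$ about zero.

**Lemma B.1.** *Let $0<r\le1$, $z_1,\dots,z_k\in B_r$, and let $g$ be smooth. Some polynomial of degree less than $k$ agrees with $g$ at these points and has coefficients bounded by $C_{k,D}\|g\|_{C^{k-1}(B_r)}$.*

*Proof.* For $k=1$, take a constant. For $k>1$, write
$$g(z)=g(z_k)+\sum_a(z-z_k)_a\,g_a(z),\qquad g_a(z)=\int_0^1\partial_ag(z_k+u(z-z_k))\,du,$$
and interpolate each $g_a$ at $z_1,\dots,z_{k-1}$ by induction. ∎

Define $\mathcal N^2=\sum_{|\alpha|<L}\|M_\alpha\|^2/\alpha!$ and
$$m(z)=\operatorname{av}_ie^{\langle z,z_i\rangle}x_i,\qquad Z(z)=\operatorname{av}_ie^{\langle z,z_i\rangle}.$$
Then (1) reads $\dot x_l=-S(m/Z)(z_l)$.

*Dissipation.* Let $0<r=\|X\|\le1$. Lemma B.1 gives
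$$\|\operatorname{av}_lg(z_l)x_l\|\le C\|g\|_{C^{L-1}(B_r)}\,\mathcal N. \tag{3}$$
Taking $g(w)=w^\gamma e^{\langle z,w\rangle}$ yields $\|m\|_{C^L(B_1)}\le C\mathcal N$. The Taylor polynomial $m_0=\sum_{|\alpha|<L}M_\alpha z^\alpha/\alpha!$ therefore satisfies $\|m-m_0\|_{C^{L-1}(B_r)}\le Cr\mathcal N$. Also $\|1/Z-1\|_{C^{L-1}(B_r)}\le Cr$.

Put $E=\operatorname{av}_l\|x_l\|^2$. Applying (3) to the components of $m/Z-m_0$, we obtain for small $r$
$$\tfrac12\dot E\le-\sum_{|\alpha|<L}\frac{\langle M_\alpha,SM_\alpha\rangle}{\alpha!}+Cr\mathcal N^2\le-c\,\mathcal N^2 . \tag{4}$$
In particular, small solutions remain small.

*Equilibria.* Assume (F2), and suppose $\mathcal N=0$. Fix a value $z$ among the $z_l$, and let $I=\{l:z_l=z\}$. Some polynomial of degree less than $L$ equals one at $z$ and zero at the other values. Hence
$$0=\sum_{l\in I}x_l=\Big(\sum_{l\in I}R^{-l}\Big)z,$$
and so $z=0$. Thus $\mathcal N$ vanishes only at $X=0$. At an equilibrium,
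$$0=\operatorname{av}_l\langle x_l,m(z_l)\rangle=\sum_\alpha\|M_\alpha\|^2/\alpha!\ge\mathcal N^2,$$
so $X=0$.

If (F2) fails, take a nonempty $I$ and $z\ne0$ with $\sum_{l\in I}R^{-l}z=0$. Set $x_l=R^{-l}z$ on $I$ and $x_l=0$ elsewhere. Then $m\equiv0$, and $z$ may be arbitrarily small.

*Rates.* The moment $M_\alpha$ is homogeneous of degree $|\alpha|+1$ in $X$. Under (F2), compactness of $\{\|X\|=1\}$ therefore gives $\mathcal N\ge c\|X\|^L$ for $\|X\|\le1$. By (4), $\dot E\le-cE^L$, so $E\le Ct^{-1/(L-1)}$.

For the improved rate, identify the $a$-th rotary plane with $\mathbb C$. If $(L-1)|\theta_a|<\pi$, then
$$\big|\operatorname{av}_l\overline{x_{l,a}}\,z_{l,a}\big|=\big|\operatorname{av}_le^{\mathrm il\theta_a}|x_{l,a}|^2\big|\ge\cos\Big(\frac{(L-1)\theta_a}2\Big)\operatorname{av}_l|x_{l,a}|^2.$$
The left side is at most $C\mathcal N$. Summing over $a$ gives $\mathcal N\ge cE$, so $\dot E\le-cE^2$. ∎

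## C Freezing Scenario

### C.1 A Freezing Criterion

The moments relax at very different rates. The following estimate does not depend on those rates.

**Lemma C.1.** *On an $N$-dimensional Euclidean space, let $G$ be symmetric positive definite and let $B_{\rm sym}\succeq aI$ with $a>0$. If $G\dot m=-Bm+f$, then*
$$\int_0^T\|m\|\,dt\le\frac{2N}a\Big(\|Gm(0)\|+\int_0^T\|f\|\,dt\Big).$$

*Proof.* By Duhamel's formula, we may assume $f=0$. Then $\frac d{dt}\langle Gm,m\rangle\le-2a\|m\|^2$, so $m$ decays exponentially. The Fourier transform of $m\mathbf 1_{t\ge0}$ is $(\mathrm i\xi G+B)^{-1}Gm(0)$. Its norm is at most $b=\|Gm(0)\|/a$, because $\operatorname{Re}\langle(\mathrm i\xi G+B)v,v\rangle\ge a\|v\|^2$.

For scalar $g\in L^2(0,\infty)$, put $Hg(s)=\int_0^\infty m(s+t)g(t)\,dt$. By Plancherel's theorem, $\|H\|\le b$. The range of $H$ consists of solutions of the homogeneous equation, so its rank is at most $N$. The singular value decomposition gives
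$$m(s+t)=\sum_{k}\sigma_k\phi_k(s)\psi_k(t),$$
with at most $N$ terms, $0<\sigma_k\le b$, and continuous $\phi_k,\psi_k$ of unit $L^2$ norm. Setting $t=s$ and applying Cauchy–Schwarz gives $\int_0^\infty\|m(2s)\|\,ds\le Nb$. ∎

Write $x_l=ry_l$ with $0<r\le r_1$, and put $\beta=r^2$. From now on, $z_l=R^ly_l$. System (1) becomes
$$\dot y_l=-Z_l^{-1}S\operatorname{av}_ie^{\beta\langle z_l,z_i\rangle}y_i,\qquad Z_l=\operatorname{av}_ie^{\beta\langle z_l,z_i\rangle}.$$
A superscript $0$ denotes the value at time zero. Constants in this subsection depend only on $D,S,r_1$.

Fix a degree $n$ and a coordinate projection $\Pi$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^D\to\mathbb R^D$ of degree at most $n$ that depend only on $\Pi z$. We use two settings, each with an operator $\mathcal E$ on $\mathcal P$.

- **Full setting.** Here $\Pi=I$. Identify $\mathbb R^D$ with $\mathbb C^{D/2}$, with coordinates $\zeta_a$, and put $(\mathcal Eq)_a=\partial_{\bar\zeta_a}(\bar\zeta_aq_a)$.
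- **Line setting.** Here $\Pi z=se_1$, where $s$ is the first real coordinate of $z$. Put $\mathcal Eq=q+\frac12sJq'$, where $J$ projects onto the first rotary plane.

Give $\mathcal P$ the inner product $[\cdot,\cdot]$ in which the real monomial maps $z^\alpha e_k$ are orthogonal with squared norms $\alpha!\,\beta^{-|\alpha|}$. In both settings, $\mathcal E$ is self-adjoint and positive. This is immediate in the line setting. In the full setting, the reproducing kernel is the truncation of
$$e^{\beta\langle z,z'\rangle}=\sum_{\gamma,\gamma'}\frac{(\beta/2)^{|\gamma|+|\gamma'|}}{\gamma!\,\gamma'!}\,\zeta^\gamma\bar\zeta^{\gamma'}\,\overline{\zeta'^\gamma\bar\zeta'^{\gamma'}} .$$
The complex monomials are therefore orthogonal. In component $a$, the operator $\mathcal E$ multiplies $\zeta^\gamma\bar\zeta^{\gamma'}$ by $1+\gamma'_a$.

Define the truncated numerator $m\in\mathcal P$ and the moment functional $M$ by
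$$m(z)=\operatorname{av}_i\sum_{k\le n}\frac{\beta^k\langle\Pi z,\Pi z_i\rangle^k}{k!}\,y_i,\qquad M(q)=\operatorname{av}_l\langle y_l,q(z_l)\rangle=[m,q].$$
Let $\Gamma_lq$ be the gradient of $y\mapsto\langle y,q(R^ly)\rangle$ at $y_l$. Then
$$\tfrac d{dt}M(q)=\operatorname{av}_l\langle\dot y_l,\Gamma_lq\rangle. \tag{5}$$
In our applications, $\mathcal Eq$ is the part of $\Gamma^0_lq$ that does not oscillate with $l$. The rest is measured by
$$\operatorname{Def}(f,q)=\operatorname{av}_l\,(Z_l^0)^{-1}\big\langle f(z_l^0),\,\Gamma_l^0q-\mathcal Eq(z_l^0)\big\rangle .$$
Finally, put $\langle f,q\rangle_2=\operatorname{av}_l\langle f(z^0_l),q(z_l^0)\rangle$. Given $\Lambda\ge1$, let $\|\cdot\|_*$ be the $C^2$ norm on $B_{1+1/\Lambda}$.

**Proposition C.2.** *Let $z_l^0=\Pi z_l^0\in B_1$ for all $l$. Let $\Lambda$ exceed a constant depending on $D,S,r_1$, and let $0<\sigma\le\Lambda^{-8}$. Assume that for all $f,q\in\mathcal P$:*

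- *(H1) $\dim\mathcal P\le\Lambda$ and $\|q\|_*+\|\mathcal E^{-1}q\|_*\le\Lambda\|q\|_2$;*
- *(H2) $|M^0(q)|\le\sigma\|q\|_*$;*
- *(H3) $|\operatorname{Def}(f,q)|\le\Lambda^{-4}\|f\|_*\|q\|_*$.*

*Put $\delta=\Lambda^4\sigma$ and $\varepsilon=(4\beta)^{n+1}/(n+1)!$. Let $\eta=\varepsilon$ in the full setting and $\eta=\varepsilon+\delta^2$ in the line setting. If $T\le\sigma/\eta$, then $\int_0^T\|m\|_*\,dt\le\delta$, and on $[0,T]$ we have $\|Y(t)-Y^0\|\le\delta$ and*
$$\dot y_l=-Z_l^{-1}Sm(z_l)+O(\eta). \tag{6}$$

*Proof.* Let $[0,T']\subseteq[0,T]$ be the maximal interval on which $\|Y(t)-Y^0\|\le\delta$. On it, $\|z_l\|\le1+1/\Lambda$ and $c\le Z_l\le C$. In the line setting, we also have $|\langle z_l,z_i\rangle-\langle\Pi z_l,\Pi z_i\rangle|\le\delta^2$. Taylor's formula gives (6).

By (H1), $\langle\cdot,\cdot\rangle_2$ is an inner product on $\mathcal P$. Define time-independent operators by
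$$\langle Gf,p\rangle_2=[f,\mathcal E^{-1}p],\qquad\langle Bf,p\rangle_2=\operatorname{av}_l\,(Z_l^0)^{-1}\langle Sf(z_l^0),p(z_l^0)\rangle .$$
Then $G$ is symmetric positive definite and $B_{\rm sym}\succeq cI$. By (H1) and (H2), $\|Gm(0)\|_2\le\Lambda\sigma$.

Insert (6) into (5) with $q=\mathcal E^{-1}p$. The remainder in (6) contributes $O(\eta\|q\|_*)$. Replacing $z_l,Z_l,\Gamma_l$ by their initial values costs $O(\delta\|m\|_*\|q\|_*)$. Replacing $\Gamma_l^0q$ by $p(z_l^0)$ costs $O(\Lambda^{-4}\|m\|_*\|q\|_*)$, by (H3). Since $\delta\le\Lambda^{-4}$, condition (H1) gives
$$G\dot m=-Bm+f,\qquad\|f\|_2\le C(\Lambda^{-2}\|m\|_2+\Lambda\eta).$$
By Lemma C.1, the integral $\mathcal I=\int_0^{T'}\|m\|_2\,dt$ satisfies
$$\mathcal I\le C\Lambda(\Lambda\sigma+\Lambda^{-2}\mathcal I).$$
For large $\Lambda$ it follows that $\mathcal I\le C\Lambda^2\sigma$, and so $\int_0^{T'}\|m\|_*\,dt\le C\Lambda^3\sigma$. By (6), the displacement on $[0,T']$ is at most $C\Lambda^3\sigma\le\delta/2$. Hence $T'=T$. ∎

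### C.2 Proof of Theorem 3.2

Let $r$ be the radius of the support of $\mu$, and let $\nu$ be the law of $y_l^0=x_l(0)/r$. By rotation invariance, the $z_l^0$ are independent with law $\nu$. We use the full setting with
$$\frac{\log L}{\log\log L}\le n\le c_0\log L. \tag{7}$$
Constants may now depend on $R$ and $\mu$, and $c_0$ is chosen small in terms of them.

**Step 1: Norms.** We use the Remez inequality of [15]. If $K\subset\mathbb R^D$ is a convex body, $U\subseteq K$ has positive measure and $p$ is a real polynomial of degree at most $n$, then
$$\sup_K|p|\le(4D|K|/|U|)^n\sup_U|p| .$$
Take $K=[-1,1]^D$ and $U=\{z\in B_1:|p(z)|\le\sqrt2\|p\|_{L^2(\nu)}\}$. Then $\nu(U)\ge\frac12$, so $|U|\ge c$ by absolute continuity. The coefficients of $p$ are at most $C^n\sup_K|p|$.

Consequently, the $L^2(\nu)$ norm, the coefficient norm and $\|\cdot\|_*$ are equivalent on $\mathcal P$ up to factors $C^n$, uniformly in $\Lambda\ge1$. Passing to complex monomials and back shows that $\mathcal E$ and $\mathcal E^{-1}$ have norm at most $C^n$.

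**Step 2: Averaging.** If $q'$ denotes the Jacobian of $q$, then
$$\Gamma_lq=q(z_l)+R^{-l}q'(z_l)^\top R^{-l}z_l .$$
The $(a,b)$ block of $q'^\top$ is a real-linear map $h\mapsto\lambda_{ab}h+\lambda'_{ab}\bar h$, and $\lambda'_{aa}=\partial_{\bar\zeta_a}q_a$. Component $a$ of the second term is therefore
$$\sum_b\Big(e^{-\mathrm il(\theta_a+\theta_b)}\lambda_{ab}\zeta_b+e^{-\mathrm il(\theta_a-\theta_b)}\lambda'_{ab}\bar\zeta_b\Big).$$
By (F1), the only term that does not oscillate is $\bar\zeta_a\partial_{\bar\zeta_a}q_a$. Thus $\Gamma_l^0q-\mathcal Eq(z_l^0)$ is a sum of fixed polynomials in $z_l^0$ multiplied by factors $e^{\mathrm il\vartheta}$ with $\vartheta\notin2\pi\mathbb Z$. The same holds for $\langle y_l^0,q(z_l^0)\rangle$. For each such $\vartheta$, we have $|\operatorname{av}_le^{\mathrm il\vartheta}|\le C/L$.

Put $\bar Z(z)=\int e^{\beta\langle z,w\rangle}d\nu(w)$. Conditioning on $z_l^0$ gives $\mathbb E\operatorname{av}_l|Z_l^0-\bar Z(z_l^0)|\le CL^{-1/2}$. Replace $Z_l^0$ by $\bar Z(z_l^0)$ in $\operatorname{Def}$. For monomial maps $f,q$, each of
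$$M^0(q),\qquad \operatorname{Def}(f,q),\qquad\langle f,q\rangle_2-\langle f,q\rangle_{L^2(\nu)}$$
is then an average of independent terms bounded by $C^n$, and has expectation $O(C^n/L)$. There are at most $C^n$ such pairs. Apply Chebyshev's inequality to these averages, and Markov's inequality to the replacement error. By Step 1, outside an event of probability $e^{-n}$, all $f,q\in\mathcal P$ satisfy
$$\begin{aligned}|M^0(q)|&\le C^nL^{-1/2}\|q\|_*,\\ |\operatorname{Def}(f,q)|+|\langle f,q\rangle_2-\langle f,q\rangle_{L^2(\nu)}|&\le C^nL^{-1/2}\|f\|_*\|q\|_* .\end{aligned} \tag{8}$$
With probability $1-o(1)$, this holds for all $n$ in (7). For small $c_0$, the hypotheses of Proposition C.2 follow with $\Lambda=C_1^n$ and $\sigma=C_2^nL^{-1/2}$. In particular, $\delta\le C^nL^{-1/2}$.

**Step 3: Upper bound.** Given $L\le T\le L^{c\log\log L}$, take $n=\lceil2\log T/\log\log T\rceil$. This satisfies (7) if $c\le c_0/3$. Uniformly in $T$,
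$$n!=T^{2+o(1)},\qquad C^n=T^{o(1)},\qquad\varepsilon=T^{-2+o(1)}.$$
Hence $T\le\sigma/\varepsilon$, and Proposition C.2 gives $\Delta(T)\le r\delta\le C^nL^{-1/2}$. This is the upper bound.

**Step 4: A moment that is hard to cancel.** Put $j=\lfloor n/12\rfloor$ and $\zeta=\zeta_1$. Let $q$ have first complex component
$$q_1=\zeta^{j+1}\sum_{k=0}^{j-1}(1-|\zeta|^2)^k,$$
and all other components zero. Then $\deg q\le n/4$ and $\|q\|_*\le C^n$. Moreover,
$$w:=\bar\zeta q_1=\zeta^j\big(1-(1-|\zeta|^2)^j\big),\qquad(\mathcal Eq)_1=\partial_{\bar\zeta}w=j\zeta^{j+1}(1-|\zeta|^2)^{j-1}.$$
Since $u(1-u^2)\le2/5$ on $[0,1]$,
$$\sup_{B_1}\|\mathcal Eq\|\le j(2/5)^{j-1}. \tag{9}$$

On the other hand, $M^0(q)=\operatorname{av}_l\operatorname{Re}(e^{\mathrm il\theta_1}w(z_l^0))$. By rotation invariance, these independent terms are identically distributed and centered. They are bounded by one. Their variance is $\frac12\mathbb E|w|^2\ge c(9/10)^{2j}$, because $\nu(|\zeta|\ge9/10)>0$. The Berry–Esseen theorem gives
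$$|M^0(q)|\ge(4/5)^jL^{-1/2} \tag{10}$$
outside an event of probability at most $C(8/9)^j+C(10/9)^jL^{-1/2}$. For small $c_0$, these probabilities sum to $o(1)$ over the range (7).

**Step 5: Lower bound.** Since $\int_0^T\|m\|_*\,dt\le\delta$, there is $t_*\le T$ with $\|m(t_*)\|_*\le\delta/T$. At that time,
$$|M(q)|=|[m,q]|\le C^n\lfloor n/4\rfloor!\,\delta/T\le L^{-1/2}T^{-1/2+o(1)}\le L^{-3/4}. \tag{11}$$
Put $d_l=y_l(t_*)-y_l^0$ and $U=-S\int_0^{t_*}m\,dt\in\mathcal P$. Then $\|U\|_*\le C\delta$, and (6) gives
$$d_l=(Z_l^0)^{-1}U(z_l^0)+O(\delta^2+T\varepsilon).$$
By Taylor's formula, at time $t_*$,
$$\begin{aligned}M(q)-M^0(q)&=\operatorname{av}_l\langle d_l,\Gamma^0_lq\rangle+O(C^n\delta^2)\\&=\operatorname{av}_l\langle d_l,\mathcal Eq(z_l^0)\rangle+\operatorname{Def}(U,q)+O\big(C^n(\delta^2+T\varepsilon)\big).\end{aligned}$$
By (8), the last two terms are $O(L^{-3/4})$ for small $c_0$. For such $c_0$, we also have $L^{-3/4}=o((4/5)^jL^{-1/2})$. Combining this with (9), (10) and (11) gives
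$$\frac{\Delta(T)}r\ge\operatorname{av}_l\|d_l\|\ge\frac{(4/5)^jL^{-1/2}}{2j(2/5)^{j-1}}=\frac{2^j}{5j}\,L^{-1/2}.$$
Since $j\asymp\log T/\log\log T$, this is the lower bound. ∎

### C.3 Proof of Theorem 3.3

Put $\omega=e^{\mathrm i\theta_1}$, $a_l=\sin^{51}(2\pi l/L)$ and $n=\lfloor c_1L\rfloor$, where $c_1$ is small in terms of $\theta_1$. Let $\|\cdot\|_\infty$ be the supremum norm on $[-1,1]$.

We use Markov's inequality $\|f'\|_\infty\le d^2\|f\|_\infty$ for polynomials of degree at most $d$. By Taylor's formula, it implies $|f|\le e\|f\|_\infty$ within distance $d^{-2}$ of $[-1,1]$. We also use Bernstein's inequality $\sup|g'|\le d\sup|g|$ for trigonometric polynomials of degree at most $d$.

**Lemma C.3.** *Let $f$ be a complex polynomial of degree at most $3n$. Then:*

- *(a) $\|f\|_\infty\le2\max_l|f(a_l)|$;*
- *(b) if $f(0)=0$ and $\xi\in\{\omega^{\pm1},\omega^{\pm2}\}$, then $|\operatorname{av}_l\xi^lf(a_l)|\le CL^{-25}\|f\|_\infty$.*

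*Proof.* Normalize $\|f\|_\infty=1$. The function $g(u)=f(\sin^{51}u)$ is a trigonometric polynomial of degree at most $153n$, and $\sup|g|=1$. Put $\gamma=306\pi n/L$. Choose $c_1$ so that $\sqrt{2\gamma}\le|1-\xi|/2$ for all four values of $\xi$. In particular, $\gamma\le\frac12$.

Every $u$ lies within $\pi/L$ of a point $2\pi l/L$. By Bernstein's inequality, $g$ changes by at most $\gamma/2$ over that distance. This proves (a).

For (b), let $g_l=g(2\pi l/L)$, $\nabla g_l=g_l-g_{l-1}$ and $\Sigma(g)=\sum_{l=1}^L\xi^lg_l$. Periodicity gives
$$(1-\xi)\Sigma(g)=\Sigma(\nabla g)+\xi(1-\xi^L)g_0 .$$
Bernstein's inequality gives $|\nabla^kg_l|\le\gamma^k$. Since $\gamma<|1-\xi|$, iteration yields
$$|\Sigma(g)|\le2\sum_{k\ge0}|1-\xi|^{-k-1}|\nabla^kg_0| .$$
As $f(0)=0$, Markov's inequality also gives $|\nabla^kg_0|\le2^k\cdot9n^2(2\pi k/L)^{51}$. The geometric mean of the two bounds is $3n(2\gamma)^{k/2}(2\pi k/L)^{51/2}$. Summing over $k$ gives $|\Sigma(g)|\le CnL^{-51/2}$. ∎

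We now correct the $a_l$ so that the moments vanish exactly.

**Lemma C.4.** *For large $L$, there are $s_l\in[-1,1]$ with $|s_l-a_l|\le L^{-23}$ and*
$$\sum_{l=1}^L\omega^ls_l^k=0,\qquad k=1,\dots,n+1.$$

*Proof.* Regard the complex polynomials of degree at most $n$ as a real Euclidean space with norm $|u|_a^2=\operatorname{av}_l|u(a_l)|^2$. By Lemma C.3(a), $\|u\|_\infty\le2\sqrt L\,|u|_a$. Put
$$s_l(u)=a_l+2\operatorname{Re}(\omega^lu(a_l)).$$
Define a continuous vector field $\Phi$ on this space by
$$\langle\Phi(u),p\rangle_a=\operatorname{Re}\operatorname{av}_l\,\omega^l\int_0^{s_l(u)}p(s)\,ds .$$
Let $|u|_a=\varrho=L^{-24}$. Taylor's formula gives
$$\langle\Phi(u),u\rangle_a=\varrho^2+\operatorname{Re}\operatorname{av}_l\omega^l\!\int_0^{a_l}\!u+\operatorname{Re}\operatorname{av}_l\omega^{2l}u(a_l)^2+O(n^2\|u\|_\infty^3).$$
The last term is $O(L^{7/2}\varrho^3)$. By Lemma C.3(b), the second is $O(L^{-1/2}\varrho^2)$. Applying that lemma to $u^2-u(0)^2$ shows that the third is $O(L^{-24}\varrho^2+|u(0)|^2/L)$.

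To bound $u(0)$, choose $l\le\sqrt L$ with $|u(a_l)|^2\le2\sqrt L\varrho^2$. For this $l$ we have $|a_l|\le CL^{-25}$, so Markov's inequality gives $|u(0)|^2\le C\sqrt L\varrho^2$.

Thus $\langle\Phi(u),u\rangle_a>0$ on the sphere $|u|_a=\varrho$. By Brouwer's theorem, $\Phi$ vanishes at some $u$ inside it. Testing against $s^{k-1}$ and $\mathrm is^{k-1}$ gives the required identities for $s_l(u)$, and $|s_l(u)-a_l|\le4L^{-47/2}$. Dividing all $s_l(u)$ by $\max(1,\max_l|s_l(u)|)$ completes the proof. ∎

Set $v_l=R^{-l}e_1$ and $y_l^0=s_lv_l$, so that $z_l^0=s_le_1$. This prompt does not depend on $r$. We verify Proposition C.2 in the line setting with $\Lambda=L^5$, uniformly in $0<r\le r_1$.

*(H1).* We have $\dim\mathcal P=D(n+1)$. Lemma C.3(a), Markov's inequality and $|s_l-a_l|\le L^{-23}$ give $\|q\|_\infty\le3\sqrt L\|q\|_2$. Checking on monomials shows that
$$\mathcal E^{-1}q(s)=(I-J)q(s)+J\int_0^1q(s\sqrt u)\,du,$$
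so $\|\mathcal E^{-1}q\|_\infty\le2\|q\|_\infty$. Since $\|\cdot\|_*\le Cn^4\|\cdot\|_\infty$ on $\mathcal P$, (H1) holds for large $L$.

*(H2).* Lemma C.4 gives $M^0=0$, so (H2) holds for every $\sigma>0$.

*(H3).* We have
$$\Gamma_l^0q-\mathcal Eq(s_l)=\big(v_lv_l^\top-\tfrac12J\big)s_lq'(s_l).$$
The entries of $v_lv_l^\top-\frac12J$ are linear combinations of $\omega^{2l}$ and $\omega^{-2l}$. Hence $\operatorname{Def}(f,q)$ is a fixed linear combination of averages $\operatorname{av}_l\omega^{\pm2l}F(s_l)$, where
$$F(s)=\frac{s\,f_i(s)\,q_k'(s)}{Z(s)},\qquad Z(s)=\operatorname{av}_le^{\beta ss_l}.$$
Replacing $F(s_l)$ by $F(a_l)$ costs $O(L^{-23}\|f\|_*\|q\|_*)$.

Each derivative of $1/Z$ on $[-1,1]$ is bounded in terms of its order and $r_1$. By Jackson's theorem, $1/Z$ is therefore within $O(n^{-23})$ of a polynomial of degree $n$. After this substitution, $F$ is a polynomial of degree at most $3n$ that vanishes at zero. Lemma C.3(b) now gives
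$$|\operatorname{Def}(f,q)|\le CL^{-23}\|f\|_*\|q\|_*,$$
which implies (H3) for large $L$.

It remains to choose $\sigma$. For large $L$, uniformly in $\beta\le r_1^2$,
$$\varepsilon\le\Big(\frac{4e\beta}{n+1}\Big)^{n+1}\le(\beta/L)^{c_1L/2}.$$
Take $\sigma=\Lambda^{-4}\sqrt\varepsilon$, which is at most $\Lambda^{-8}$. Then $\delta=\sqrt\varepsilon$ and $\eta=2\varepsilon$. Proposition C.2 gives
$$\Delta(T)\le r\sqrt\varepsilon\qquad\text{for all }T\le\tfrac12L^{-20}\varepsilon^{-1/2}.$$
The time $T=(L/r^2)^{c_1L/5}$ lies in this range and satisfies $\sqrt\varepsilon\le1/T$. This proves the theorem with $c=c_1/5$. ∎
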